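# Comparing Two Populations of Preferences: Minimax Tests from Rankings and Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much ordinal data is needed to decide whether two populations have the same preferences over $n$ items. For pairwise comparisons with unrestricted probabilities, the answer is known. For parametric models and for strongly stochastically transitive (SST) models, the known upper and lower bounds differ by a factor of $\sqrt n$. We close the first gap up to constants and the second up to one logarithm.

With $k$ comparisons per pair, the smallest detectable mean squared difference has order $1/(kn^{3/2})$ when the populations follow random utility models (RUMs) with a common noise law. When the two noise laws may differ, it has order $1/(kn\log n)$ for $4\le k\le n^{1-\Omega(1)}$. The latter lower bound holds for every $k$ and applies to SST, so transitivity saves at most a logarithmic factor, even with unlimited computation.

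We also treat rankings of $m$ random items. To detect a root mean squared difference $\varepsilon$, the optimal number of rankings has order $(1+n/m^2)/\varepsilon^2$ for arbitrary populations and $1+\sqrt n/(m\varepsilon^2)$ for the Plackett–Luce and Thurstone models. The second rate holds for all RUMs with independent utilities once $m\ge\sqrt n$.

## 1 INTRODUCTION

Rankings and pairwise comparisons are a standard way to record preferences in surveys, peer grading, sports and the evaluation of learned systems. The classical description of such data goes back to Thurstone (1927). Each item receives a random utility, and a respondent orders the items by their utilities. Gumbel noise gives the Bradley–Terry–Luce and Plackett–Luce models, and Gaussian noise gives the Thurstone model. A much weaker assumption is strong stochastic transitivity, which asks only that a better item fare better against every opponent.

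In applications, data often come from two sources, such as experts and crowd workers, or two seasons of a league. Before pooling them, one would like to test whether the sources agree. Estimation is known to benefit greatly from transitivity (N. Shah et al., 2017), and it is natural to ask whether testing does too.

Rastogi, Balakrishnan, Shah and Singh (2022) formulated this as a minimax problem. With $k$ comparisons per pair, they showed that the squared critical radius has order $1/(kn)$ without modeling assumptions. For the parametric and SST classes they proved a lower bound of order $1/(kn^{3/2})$ and left the gap as an open problem. For rankings they gave upper bounds only. We address both questions.

### 1.1 Our Contributions

For pairwise comparisons, the two classes lie at opposite ends of the gap (Theorem 2).

| Class | Previous bounds on the squared radius | This work |
|---|---|---|
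| Common noise law | between $\frac1{kn^{3/2}}$ and $\frac1{kn}$ | $\frac1{kn^{3/2}}$ |
| Unknown noise laws, one per population | between $\frac1{kn^{3/2}}$ and $\frac1{kn}$ | $\frac1{kn\log n}$ for $4\le k\le n^{1-\Omega(1)}$ |
| SST | between $\frac1{kn^{3/2}}$ and $\frac1{kn}$ | between $\frac1{kn\log n}$ and $\frac1{kn}$ |

The new lower bound rests on the fact that an item's utility can be located only to within about $(kn)^{-1/2}$. We modulate the noise density at a slightly finer scale. This preserves transitivity and adds, to first order, a rank-two matrix whose factors the data do not reveal. A deconvolution argument shows that the logarithm lost in this construction is necessary for the class in the second row.

For rankings of $m$ items, we obtain the following sample complexities (Theorem 1).

| Class | Number of rankings |
|---|---|
| Arbitrary populations, or mixtures of two RUMs | $\Theta\big((1+n/m^2)/\varepsilon^2\big)$ |
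| Common noise law | $\Theta\big(1+\sqrt n/(m\varepsilon^2)\big)$ |
| All RUMs, for $m\ge\sqrt n$ | $\Theta\big(1+\sqrt n/(m\varepsilon^2)\big)$ |

The previous guarantee, for both Plackett–Luce and arbitrary populations, was $O\big(\frac{n^2\log n}{m}\lceil\frac1{n\varepsilon^2}\rceil\big)$. It keeps only disjoint pairs from each ranking. We keep all $\binom m2$ comparisons and control their dependence. This gains a factor of order at least $\sqrt n\log n$ for Plackett–Luce and $\min(m,n/m)\log n$ in general. All our tests run in polynomial time.

### 1.2 Related Work

**Two-Sample Testing of Preferences.** The closest work is Rastogi et al. (2022), whose notion of separation we use. The upper bound $1/(kn)$ and the lower bound $1/(kn^{3/2})$ are theirs, and we include short proofs for completeness. They also gave planted-clique evidence that, for $k=1$, efficient tests gain little from SST. Our bound is unconditional and covers every $k$. Mania et al. (2018) proposed kernel two-sample tests for complete rankings.

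**Goodness of Fit.** Seshadri and Ugander (2019) and Makur and Singh (2025) test whether one population follows a logit model. In our problem both populations belong to the model class under both hypotheses.

**Dependent Comparisons.** Hajek, Oh and Xu (2014) analyze estimation from fully broken Plackett–Luce rankings. D. Shah and Song (2018) encode a ranking by its $\pm\frac12$ comparisons, fill missing entries with zeros, and use independence of the utilities to bound the sub-Gaussian norm of this vector. We use their encoding. Proposition 1 is a counterpart of their bound for the Frobenius norm of the covariance when whole items are missing.

**Quadratic Tests and Deconvolution.** Our statistic is of the type used by Chen and Qin (2010) and Ghoshdastidar et al. (2020). Our lower bounds use the second-moment method (Ingster and Suslina, 2003), including a calculation familiar from spiked matrices (Perry et al., 2016). Sorting by empirical scores and then smoothing is used for estimation by Chatterjee and Mukherjee (2019). The logarithmic resolution limit under Gaussian errors is classical (Carroll and Hall, 1988; Fan and Truong, 1993).

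## 2 MODEL AND PROBLEM

**Generative Model.** A population is a distribution over the orderings of $[n]$. Its comparison matrix has entries $P_{ij}=\Pr(i\text{ precedes }j)$, with $P_{ii}=\frac12$.

**Definition 1.** A *RUM* sorts independent utilities $Z_1,\dots,Z_n$, with arbitrary atomless laws, in decreasing order. It is a *location model* if $Z_i=u_i+\xi_i$ with i.i.d. noise $\xi_i$. In that case $P_{ij}=F(u_i-u_j)$, where the *link* $F$ is the distribution function of $\xi_1-\xi_2$.

We consider five classes.

- $\mathcal A$ contains all populations.
- $\mathcal R$ contains all RUMs.
- $\mathcal F=\mathcal F(q,B)$ contains the location models with $u\in[-B,B]^n$ and a fixed noise density $q$. We assume that $q$ is positive and has finite Fisher information $I_q$. Then $F'$ is continuous and positive.
- $\mathcal U=\mathcal U(\kappa)$ contains the location models, with any noise law, whose link is $C^1$ and satisfies $0<\max F'\le\kappa\min F'$ on $\{|x|\le\max_iu_i-\min_iu_i\}$.
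- $\mathcal S$ contains the SST matrices. These are the $P\in[0,1]^{n\times n}$ with $P_{ij}+P_{ji}=1$ whose rows are totally ordered under entrywise comparison.

At the level of comparison matrices, $\mathcal F\subset\mathcal U(\kappa)\subset\mathcal S$ for a suitable $\kappa$.

**Model for Observations.** In the *ranking design*, each population supplies $N$ independent observations. Each consists of a uniformly random $m$-subset $S$, where $2\le m\le n$, and the restriction to $S$ of an independent random ordering.

In the *pairwise design*, each population compares every pair $k$ times, and all outcomes are independent. Here a population is identified with its comparison matrix.

**Notation.** The two comparison matrices are $P$ and $Q$, and $\Delta=P-Q$. Their score vectors are $t=P\mathbf 1/n$ and $t'=Q\mathbf 1/n$. Let $\Pi=\mathbf 1\mathbf 1^\top/n$. Since $\Delta$ is antisymmetric,
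$$\|\Pi\Delta\|_F^2=n\|t-t'\|^2. \tag{1}$$

We encode a ranking of $S$ by an $n\times n$ matrix $X$. For distinct $i,j\in S$, the entry $X_{ij}$ is $\frac12$ if $i$ precedes $j$ and $-\frac12$ otherwise. All other entries are zero. Then
$$\mathbb EX_{ij}=p\big(P_{ij}-\tfrac12\big),\qquad p=\frac{m(m-1)}{n(n-1)}.$$
We put $\lambda=m^2/n$, so that $pn\ge\lambda/2$. The covariance of a random matrix means the covariance of its vector of entries.

**Problem Statement.** Given two populations from a class $\mathcal C$, we test
$$H_0:\text{the populations are identical}\qquad\text{against}\qquad H_1:\ \|\Delta\|_F\ge\varepsilon n .$$
A test *succeeds* if its worst-case type I and type II errors sum to at most $1/3$. In the ranking design, $N^*(\mathcal C)$ is the least $N$ for which some test succeeds. In the pairwise design, the critical radius $\varepsilon^*(\mathcal C)$ is the infimum of the $\varepsilon$ for which some test succeeds.

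## 3 ALGORITHM

All upper bounds use one test, with different weight matrices.

> **Algorithm 1: Weighted Quadratic Test**
>
> *Input:* two equal batches from each population, a positive semidefinite $n\times n$ matrix $W$, and $V>0$.
>
> 1. Average the first batch of each population. For rankings, average the matrices $X$. For pairwise data, take the matrix of empirical winning frequencies.
> 2. Let $Y$ be the difference of the two averages. Form $Y'$ in the same way from the second batches.
> 3. Reject $H_0$ if $\operatorname{tr}(Y^\top WY')>5V$.

The choice $W=I$ compares all entries, and $W=\Pi$ compares only the scores. For the class $\mathcal U$ we learn $W$ from the data.

> **Algorithm 2: Testing with Unknown Noise Laws**
>
> *Input:* pairwise data with $k\ge4$, and $\gamma\in(0,1)$.
>
> 1. Form four batches with $k_0=\lfloor k/4\rfloor$ comparisons per pair. Set
> $$\sigma=(k_0n)^{-1/2},\quad R=\sigma\sqrt{\log n},\quad w=\lceil n^{\gamma/4}\rceil,\quad J=\lfloor\tfrac12\sqrt\gamma\log n\rfloor,\quad \omega_r=\frac{\pi r}{3R}.$$
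> 2. Let $\tilde t$ and $\hat t$ be the empirical scores of the first population in batches 1 and 2.
> 3. Cut $[0,1]$ into $\lceil1/R\rceil$ equal intervals and assign the items to them by $\tilde t$. Within each interval, form as many disjoint groups of exactly $w$ items as possible. Let $L$ be the set of leftover items.
> 4. Let $W_L=\operatorname{diag}(\mathbf 1_L)/\sqrt{\max(|L|,1)}$. For $i,j$ in the same group, let
> $$(W_G)_{ij}=\frac1{(2J+1)\sqrt{nw}}\sum_{|r|\le J}\cos\big(\omega_r(\hat t_i-\hat t_j)\big),$$
> and set the other entries of $W_G$ to zero.
> 5. Run Algorithm 1 on batches 3 and 4 with $W=\Pi+W_L+W_G$ and $V=3\sqrt n/k_0$.

## 4 MAIN RESULTS

### 4.1 Theorem Statements

Throughout, $n$ is larger than a constant. Constants, including those implicit in $\asymp$, may depend on $q,B,\kappa,\gamma$ where these appear, and on nothing else.

**Theorem 1 (Rankings).** *There is a constant $\varepsilon_0>0$ such that the following hold for all $0<\varepsilon\le\varepsilon_0$ and $2\le m\le n$.*

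*(a) $N^*(\mathcal A)\asymp(1+n/m^2)/\varepsilon^2$. The lower bound already holds for mixtures of two RUMs.*

*(b) $N^*(\mathcal F)\asymp1+\sqrt n/(m\varepsilon^2)$.*

*(c) For general RUMs,*
$$N^*(\mathcal R)\le C\Big(1+\frac{n}{m^2\varepsilon^2}+\frac{\sqrt n}{m\varepsilon^2}\Big).$$
*This is tight up to a constant when $m\ge\sqrt n$ and when $m=2$.*

**Theorem 2 (Pairwise comparisons).**

*(a) For $k\ge2$, $\ \varepsilon^*(\mathcal F)^2\asymp1/(kn^{3/2})$.*

*(b) Let $\kappa\ge5$. For every $k\ge1$,*
$$\varepsilon^*(\mathcal U)^2\ge\frac1{5000\,kn\log n}.$$
*If $4\le k\le n^{1-\gamma}$ for a fixed $\gamma\in(0,1)$, then Algorithm 2 succeeds whenever $\varepsilon^2\ge C/(kn\log n)$.*

*(c) For $k\ge2$,*
$$\frac1{5000\,kn\log n}\le\varepsilon^*(\mathcal S)^2\le\frac C{kn}.$$
*For $k\ge n$, $\ \varepsilon^*(\mathcal S)^2\asymp1/(kn)$.*

**Remark 1.** Our tests remain valid under the larger null hypothesis $P=Q$, while our lower bounds use identical populations under the null. The theorems therefore hold for either formulation.

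**Remark 2.** The tests for $\mathcal F$ do not use $q$. The faster rate requires the populations to share their noise law, but the tester need not know that law.

### 4.2 Interpretation of the Rates

**Covariance of a Broken Ranking.** In the ranking design with $W=I$, the test statistic has mean of order at least $\lambda^2\varepsilon^2$ under $H_1$. Its null fluctuation has order $\|\operatorname{Cov}(X)\|_F/N$. The three rates in Theorem 1 come from the following three bounds.

**Proposition 1.** *Every population satisfies $\|\operatorname{Cov}(X)\|_F\le C(\lambda+\lambda^2)$. Every RUM satisfies*
$$\|\operatorname{Cov}(X)\|_F\le C(\lambda+\lambda^{3/2}),\qquad\|\operatorname{Cov}(\Pi X)\|_F\le C\lambda^{3/2}.$$

**When Scores Suffice.** Under a common noise law, passing to the scores retains a constant fraction of the signal.

**Proposition 2.** *Let both populations belong to $\mathcal F(q,B)$, and let $\kappa$ be the ratio of $\max F'$ to $\min F'$ on $[-2B,2B]$. Then $\|\Pi\Delta\|_F^2\ge\|\Delta\|_F^2/(2\kappa^2)$.*

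## 5 EXAMPLES

### 5.1 Plackett–Luce Model

**Setup.** For standard Gumbel noise the link is logistic, and Proposition 2 holds with $\kappa=\cosh^2B$.

**Implications.** When $m\varepsilon^2\le\sqrt n$, the required total number of ranked items, $Nm$, has order $\sqrt n/\varepsilon^2$ regardless of the length of the rankings. For constant $\varepsilon$, most items need never be observed. With complete rankings, two respondents per population detect a difference $\varepsilon\ge Cn^{-1/4}$. The proof of Theorem 1(c) gives this last conclusion for any two RUMs. For mixtures of two RUMs, the same difference requires order $\sqrt n$ respondents.

### 5.2 Gaussian Noise with a Ripple

**Setup.** Give both populations the same utilities. Let the first have noise $\mathcal N(0,\frac12)$, and let the second have noise density proportional to $e^{-x^2}(1+\cos\omega x)$.

**Implications.** For small utilities, $Q_{ij}-P_{ij}$ is approximately a constant multiple of $\sin(\omega u_i-\omega u_j)/\omega$. If the phases $\omega u_i$ were known, this would be a signal in a known direction and easy to detect. At $\omega^2=32kn\log n$, the phases can be made almost uniform even given noisy estimates of the utilities. This is the hard instance for Theorem 2(b) and (c).

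## 6 DISCUSSION

A common noise law reduces the cost of two-sample testing from pairwise comparisons by a factor of $\sqrt n$, whereas transitivity alone reduces it by at most $\log n$. For rankings of at least $\sqrt n$ items, independence of the utilities already gives the parametric rate. Three questions remain.

**The Last Logarithm for SST.** We have not determined the exact logarithmic factor for $\mathcal S$ when $k\ll n$. Algorithm 2 needs the entries of a comparison matrix to be Lipschitz in the scores, and general SST matrices can have jumps.

**Short Rankings from General RUMs.** For $2<m<\sqrt n$, we do not claim that Theorem 1(c) is tight. The position of an item in a ranking carries information beyond its pairwise marginals.

**Unbounded Utilities.** Our constants for $\mathcal F$ depend on $B$. We do not know the rate when $B$ grows with $n$.

## References

Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *Journal of the American Statistical Association*.

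Chatterjee, S. and Mukherjee, S. (2019). Estimation in tournaments and graphs under monotonicity constraints. *IEEE Transactions on Information Theory*.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics*.

Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Annals of Statistics*.

Ghoshdastidar, D., Gutzeit, M., Carpentier, A. and von Luxburg, U. (2020). Two-sample hypothesis testing for inhomogeneous random graphs. *Annals of Statistics*.

Hajek, B., Oh, S. and Xu, J. (2014). Minimax-optimal inference from partial rankings. *NeurIPS*. arXiv:1406.5638.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Makur, A. and Singh, J. (2025). Minimax hypothesis testing for the Bradley–Terry–Luce model. *IEEE Transactions on Information Theory*. arXiv:2410.08360.

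Mania, H., Ramdas, A., Wainwright, M. J., Jordan, M. I. and Recht, B. (2018). On kernel methods for covariates that are rankings. *Electronic Journal of Statistics*.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2016). Optimality and sub-optimality of PCA for spiked random matrices and synchronization. arXiv:1609.05573.

Rastogi, C., Balakrishnan, S., Shah, N. B. and Singh, A. (2022). Two-sample testing on ranked preference data and the role of modeling assumptions. *Journal of Machine Learning Research*. arXiv:2006.11909.

Seshadri, A. and Ugander, J. (2019). Fundamental limits of testing the independence of irrelevant alternatives in discrete choice. *ACM Conference on Economics and Computation*.

Shah, D. and Song, D. (2018). Learning RUMs: Reducing mixture to single component via PCA. arXiv:1812.11917.

Shah, N. B., Balakrishnan, S., Guntuboyina, A. and Wainwright, M. J. (2017). Stochastically transitive models for pairwise comparisons: Statistical and computational issues. *IEEE Transactions on Information Theory*.

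Thurstone, L. L. (1927). A law of comparative judgment. *Psychological Review*.

## A Technical Results

We write $\ell=\log n$, and $\mathrm i$ for the imaginary unit. The standard normal density and distribution function are $\varphi$ and $\Phi$. Terms $o(1)$ vanish as $n\to\infty$, uniformly in $m,N,k,\varepsilon$. We use repeatedly that $0\preceq A\preceq A'$ implies $\|A\|_F\le\|A'\|_F$.

### A.1 The Quadratic Test

**Lemma 1.** *In Algorithm 1, suppose that $W$ is fixed and $\|\operatorname{Cov}(W^{1/2}Y)\|_F\le V$. If $\mathbb EY=0$, the test rejects with probability at most $1/25$. If $\|W^{1/2}\mathbb EY\|_F^2\ge100V$, it accepts with probability at most $1/25$.*

*Proof.* Let $\delta$ and $\Sigma$ be the mean and covariance of $W^{1/2}Y$. The statistic is the inner product of two independent copies of this vector. Its mean is $\|\delta\|^2$, and its variance is
$$\|\Sigma\|_F^2+2\delta^\top\Sigma\delta\le V^2+2V\|\delta\|^2.$$
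Chebyshev's inequality gives the first claim. If $\|\delta\|^2=xV$ with $x\ge100$, it bounds the acceptance probability by $(1+2x)/(x-5)^2<1/25$. ∎

Consider the pairwise design with $k_0$ comparisons per pair in each batch. The matrix $Y$ is antisymmetric with mean $\Delta$. Its entries above the diagonal are independent, with variance at most $1/(2k_0)$. Hence $\operatorname{Cov}(Y)\preceq I/k_0$ and $\operatorname{Cov}(W^{1/2}Y)\preceq(W\otimes I)/k_0$, which gives
$$\|\operatorname{Cov}(W^{1/2}Y)\|_F\le\sqrt n\,\|W\|_F/k_0. \tag{2}$$

### A.2 Tools for Lower Bounds

Suppose that two priors produce valid instances of $H_0$ and $H_1$, respectively, with probability $1-o(1)$. Then every test has total error at least $1-\mathrm{TV}-o(1)$, where $\mathrm{TV}$ is the total variation distance between the two resulting data distributions. It therefore suffices to show $\mathrm{TV}\le1/2$.

If $L_\theta$ are likelihood ratios with respect to a law $\mu$, the distance from their mixture to $\mu$ satisfies
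$$1+4\,\mathrm{TV}^2\le1+\chi^2=\mathbb E_{\theta,\theta'}\mathbb E_\mu[L_\theta L_{\theta'}], \tag{3}$$
where $\theta,\theta'$ are independent draws from the prior.

For $y_i\ge-1$ and a uniform $m$-subset $S$, Maclaurin's inequality gives
$$\mathbb E_S\prod_{i\in S}(1+y_i)\le\Big(1+\frac1n\sum_iy_i\Big)^m\le\exp\Big(\frac mn\sum_iy_i\Big). \tag{4}$$

**Lemma 2.** *Let $\theta_1,\dots,\theta_n$ be independent uniform angles, and let $s_1,\dots,s_n$ be independent uniform signs.*

*(i) For $0\le\beta<1/n$, $\ \mathbb E\exp\big(\beta|\sum_je^{\mathrm i\theta_j}|^2\big)\le(1-\beta n)^{-1}$.*

*(ii) Each of $\sum_{i,j}\sin^2(\theta_i-\theta_j)$ and $\#\{(i,j):s_i\ne s_j\}$ is at least $n^2/4$ with probability at least $1-2/n$.*

*Proof.* (i) View $H=\sum_je^{\mathrm i\theta_j}$ as a vector in $\mathbb R^2$. Comparing power series shows that $\mathbb Ee^{x\cos\theta_1}\le e^{x^2/4}$. Hence $\mathbb Ee^{\langle y,H\rangle}\le e^{n|y|^2/4}$. Take $y=\sqrt{2\beta}\,g$ and average over a standard Gaussian $g\in\mathbb R^2$.

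(ii) The two quantities equal $\frac12(n^2-|\sum_je^{2\mathrm i\theta_j}|^2)$ and $\frac12(n^2-(\sum_js_j)^2)$. Each subtracted square has mean $n$. Apply Markov's inequality. ∎

## B Proof of Theorem 1

### B.1 Upper Bounds

Let $N\ge2$ and use batches of $N_0=\lfloor N/2\rfloor$ rankings. Then $\mathbb EY=p\Delta$, and $\operatorname{Cov}(Y)$ is the sum of the two single-ranking covariances divided by $N_0$. Under $H_1$,
$$\|p\Delta\|_F^2\ge\lambda^2\varepsilon^2/4 .$$

For (a), take $W=I$ and $V=C(\lambda+\lambda^2)/N_0$. By Proposition 1 and Lemma 1, the test succeeds once $N_0\ge C'(1+\lambda^{-1})/\varepsilon^2$.

For (c), take $W=I$ and $V=C(\lambda+\lambda^{3/2})/N_0$. The requirement becomes $N_0\ge C'(\lambda^{-1}+\lambda^{-1/2})/\varepsilon^2$.

For (b), take $W=\Pi$ and $V=C\lambda^{3/2}/N_0$. By Proposition 2, the signal is at least $\lambda^2\varepsilon^2/(8\kappa^2)$. The requirement becomes $N_0\ge C'\kappa^2\lambda^{-1/2}/\varepsilon^2$.

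Substituting $\lambda=m^2/n$ gives the three upper bounds.

### B.2 Lower Bounds

At least one observation is always needed. In Steps 1 and 2, we reveal the realized utilities of the ranked items, which can only help the tester.

**Step 1: The term $\sqrt n/(m\varepsilon^2)$ for $\mathcal F$.** Let $a=\min_{[-2B,2B]}F'$ and $\eta=\varepsilon/(2a)$. For small $\varepsilon_0$ we have $\eta\le B$. Draw a uniform sign vector $s$. Under $H_0$, both populations have utilities $\eta s$. Under $H_1$, they have utilities $\eta s$ and $-\eta s$.

In the second case, $|\Delta_{ij}|\ge4a\eta=2\varepsilon$ whenever $s_i\ne s_j$. By Lemma 2(ii), $\|\Delta\|_F\ge\varepsilon n$ with probability $1-o(1)$.

Let $q_\pm=q(\cdot\mp\eta)$ and $\bar q=(q_++q_-)/2$, and write $q_\pm=\bar q\,(1\pm h)$. Then $|h|\le1$, $\int h\bar q=0$, and
$$\rho:=\int h^2\bar q=\int\frac{(q_+-q_-)^2}{2(q_++q_-)}\le\int(\sqrt{q_+}-\sqrt{q_-})^2\le4\eta^2\int\big((\sqrt q)'\big)^2=\eta^2I_q .$$

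Use the reference law under which every utility has density $\bar q$. One observation has likelihood ratio $\prod_{i\in S}(1\pm s_ih(Z_i))$, where the sign depends only on the hypothesis and the population. By (4), the inner product of these ratios for $s$ and $s'$ is
$$\mathbb E_S\prod_{i\in S}(1+\rho s_is_i')\le\exp\big(m\rho\langle s,s'\rangle/n\big).$$
There are $2N$ observations. Under either hypothesis, (3) gives
$$1+\chi^2\le\mathbb E\exp\big(2Nm\rho\langle s,s'\rangle/n\big)\le\exp(2N^2m^2\rho^2/n).$$
If $N\le c\sqrt n/(m\varepsilon^2)$, both data distributions are within $1/4$ of the reference law. This proves (b). Taking Gaussian noise also proves that (c) is tight for $m\ge\sqrt n$.

**Step 2: The term $n/(m^2\varepsilon^2)$ for mixtures.** The first population has i.i.d. uniform utilities on $[0,1]$. Under $H_0$, so does the second.

Under $H_1$, draw uniform angles $\theta_i$ and set $\alpha^2=8\pi\varepsilon\le1$. Each respondent of the second population draws a uniform sign $\zeta$, and then independent utilities with densities
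$$1+\zeta\alpha\cos(2\pi x+\theta_i),\qquad x\in[0,1].$$
This population is a mixture of two RUMs. Averaging over $\zeta$ removes the terms linear in $\alpha$, so
$$Q_{ij}-\tfrac12=\alpha^2\int_0^1\!\!\int_0^x\cos(2\pi x+\theta_i)\cos(2\pi y+\theta_j)\,dy\,dx=\frac{\alpha^2}{4\pi}\sin(\theta_j-\theta_i). \tag{5}$$
By Lemma 2(ii), $\|\Delta\|_F\ge\varepsilon n$ with probability $1-o(1)$.

For two draws $\theta,\theta'$, let $H=\sum_i\cos(\theta_i-\theta_i')$. By (4), the single-observation likelihood ratios have inner product
$$\mathbb E_{S,\zeta,\zeta'}\prod_{i\in S}\Big(1+\frac{\zeta\zeta'\alpha^2}2\cos(\theta_i-\theta_i')\Big)\le\cosh\frac{m\alpha^2H}{2n}\le\exp\frac{m^2\alpha^4H^2}{8n^2}.$$
Lemma 2(i) now gives $1+\chi^2\le\big(1-Nm^2\alpha^4/(8n)\big)^{-1}$ whenever the bracket is positive. Thus no test succeeds if $N\le cn/(m^2\varepsilon^2)$.

**Step 3: The term $1/\varepsilon^2$ for mixtures.** A deterministic ordering is a RUM. Mix one ordering with its reverse, giving the former weight $\frac12$ in the first population and weight $\frac12$ or $\frac12+2\varepsilon$ in the second. In the latter case, $\|\Delta\|_F\ge\varepsilon n$. Even with the component labels revealed, $1+\chi^2=(1+16\varepsilon^2)^N$. Hence $N\ge c/\varepsilon^2$ is necessary, which completes (a).

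**Step 4: A single RUM when $m=2$.** Modify Step 2 so that each item draws its own independent sign $\zeta_i$, samples from the corresponding density, and adds $\zeta_i$ to the result. This is a single RUM.

Given that two items have different signs, each wins with probability $\frac12$. Given that they have equal signs, they compare as in (5). The comparison matrix is therefore (5) with $\alpha^2$ halved. For $m=2$, the law of the data depends only on this matrix. Taking $\alpha^2=16\pi\varepsilon$, Step 2 shows that $N\ge cn/\varepsilon^2$ is necessary. ∎

## C Proof of Theorem 2

Sections C.1 and C.2 prove the two halves of (b). Section C.3 proves (a) and (c).

### C.1 Lower Bound for Unknown Noise Laws

In this subsection, set
$$\tau^2=\frac1{4kn},\qquad\omega^2=\frac{8\ell}{\tau^2}=32kn\ell .$$
Draw $u_i\sim\mathcal N(0,\tau^2)$ independently, and let $\theta_i=\omega u_i$ modulo $2\pi$. Both populations have utilities $u$.

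The first population has noise $\mathcal N(0,\frac12)$, so $P_{ij}=\Phi(u_i-u_j)$. Under $H_0$, the second is identical. Under $H_1$, it has noise density
$$q_\omega(x)=\frac{e^{-x^2}(1+\cos\omega x)}{\sqrt\pi\,(1+e^{-\omega^2/4})}.$$
The event $\mathcal E=\{\max_i|u_i|\le2\tau\sqrt\ell\}$ has probability at least $1-2/n$. On $\mathcal E$, every difference $x=u_i-u_j$ satisfies $|x|\le4\tau\sqrt\ell\le\frac12$.

**Step 1: The perturbed link.** If $\xi,\xi'$ are independent $\mathcal N(0,\frac12)$ variables, then $\xi-\xi'$ and $\xi+\xi'$ are independent standard normals. Consequently,
$$\mathbb E\big[(1+\cos\omega\xi)(1+\cos\omega\xi')\,\big|\,\xi-\xi'=x\big]=1+\tfrac12\cos\omega x+2e^{-\omega^2/8}\cos\tfrac{\omega x}2+\tfrac12e^{-\omega^2/2}.$$
The link $F_\omega$ of $q_\omega$ therefore satisfies
$$F_\omega'(x)=\varphi(x)\big(1+\tfrac12\cos\omega x+O(e^{-\omega^2/8})\big).$$
This lies between $0.4\varphi(x)$ and $1.6\varphi(x)$. Since $4e^{1/8}<5$, both populations belong to $\mathcal U(5)$ on $\mathcal E$.

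Integrate from $F_\omega(0)=\frac12$, using integration by parts and $|\varphi'(y)|\le|y|$. For $|x|\le4\tau\sqrt\ell$ this gives
$$F_\omega(x)=\Phi(x)+\varphi(x)\frac{\sin\omega x}{2\omega}+O\Big(\frac{x^2}\omega+e^{-\omega^2/8}\Big)=\Phi(x)+\varphi(x)\frac{\sin\omega x}{2\omega}+O(\tau^3\sqrt\ell). \tag{6}$$

Define
$$A_{ij}=\frac{\sin(\theta_i-\theta_j)}{2\omega},\qquad\widetilde Q_{ij}=\Phi(u_i-u_j+A_{ij}).$$
Taylor's theorem and (6) give $|Q_{ij}-\widetilde Q_{ij}|=O(\tau^3\sqrt\ell)$ on $\mathcal E$, and both probabilities lie in $[\frac14,\frac34]$. Given such a $u$, the Kullback–Leibler divergence between the data from $Q$ and from $\widetilde Q$ is $O(kn^2\tau^6\ell)=o(1)$. By Pinsker's inequality, we may replace $Q$ by $\widetilde Q$ when bounding total variation.

**Step 2: A more informative Gaussian experiment.** Index vectors by the pairs $i<j$, and define $(Du)_{ij}=u_i-u_j$. Then $DD^\top\preceq nI$. Set $A=0$ under $H_0$.

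After Step 1, the data are the signs of $k$ independent draws from each of $\mathcal N(Du,I)$ and $\mathcal N(Du+A,I)$. By sufficiency of the sample mean, they can be simulated from one draw of
$$\mathcal N\big((Du,\,Du+A),\ I/k\big). \tag{7}$$

Suppose that we instead observe
$$v=u+\tau g,\qquad Z=A+g'/\sqrt{2k},$$
where $g,g'$ are independent standard Gaussian vectors. Given $u$, the vector $(Dv,Dv+Z)$ is Gaussian with the mean in (7). Its covariance does not depend on $u$ or on the hypothesis, and is at most
$$\Big(2n\tau^2+\frac1{2k}\Big)I=\frac Ik .$$
Adding independent Gaussian noise therefore produces (7). It suffices to show that the two laws of $(v,Z)$ are close.

**Step 3: The phases are hidden.** Given $v$, the $u_i$ are independent with laws $\mathcal N(v_i/2,\tau^2/2)$. The $r$-th Fourier coefficient of the conditional law of $\theta_i$ has modulus
$$e^{-r^2\omega^2\tau^2/4}=n^{-2r^2}.$$
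This law is thus within $\sum_{r\ge1}n^{-2r^2}\le2/n^2$ of uniform in total variation. At a total cost of $2/n$, we may treat $\theta$ as a vector of independent uniform angles that is independent of $v$. Then $v$ is independent of $Z$ and has the same law under both hypotheses, so it can be discarded.

**Step 4: The remaining signal is undetectable.** For two independent draws $\theta,\theta'$,
$$\sum_{i<j}\sin(\theta_i-\theta_j)\sin(\theta_i'-\theta_j')=\tfrac14\Big|\sum_je^{\mathrm i(\theta_j-\theta_j')}\Big|^2-\tfrac14\Big|\sum_je^{\mathrm i(\theta_j+\theta_j')}\Big|^2 .$$
Applying (3) to $Z$ and then using Lemma 2(i), we obtain
$$1+\chi^2=\mathbb Ee^{2k\langle A,A'\rangle}\le\mathbb E\exp\Big(\frac{k}{8\omega^2}\Big|\sum_je^{\mathrm i(\theta_j-\theta_j')}\Big|^2\Big)\le\Big(1-\frac1{256\ell}\Big)^{-1}.$$
Together, Steps 1–4 show that the original data distributions are at total variation distance $o(1)$.

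**Step 5: Separation.** By Step 3 and Lemma 2(ii), $\sum_{i,j}\sin^2(\theta_i-\theta_j)\ge n^2/4$ with probability $1-o(1)$. We have $\varphi\ge0.35$ on $[-\frac12,\frac12]$ and $\tau^3\sqrt\ell=o(1/\omega)$. Hence (6) gives, with probability $1-o(1)$ under $H_1$,
$$\frac{\|\Delta\|_F}n\ge\frac{0.35}{4\omega}-o\Big(\frac1\omega\Big)\ge\frac1{12\omega}.$$
Since $(12\omega)^2=4608\,kn\ell$, the lower bound in (b) follows. ∎

### C.2 Upper Bound for Unknown Noise Laws

We use the notation of Algorithm 2. Each of $\Pi$, $W_L$ and $W_G$ is positive semidefinite with Frobenius norm at most one. For $W_G$, note that each kernel $\cos(\omega_r(x-y))$ is positive semidefinite and that at most $nw$ entries are nonzero. Conditioning on batches 1 and 2, Lemma 1 and (2) bound the type I error by $1/25$.

Now assume $H_1$ and let $E=\|\Delta\|_F^2$. By taking the constant in the theorem large enough, we have
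$$E\ge C_1n^2\sigma^2/\ell=C_1n/(k_0\ell) \tag{8}$$
for a constant $C_1\ge1$ of our choice. We will show that, with probability $1-o(1)$,
$$\operatorname{tr}(\Delta^\top W\Delta)\ge n^{-1/2+\gamma/25}E. \tag{9}$$
By (8), the right side exceeds $100V=300\sqrt n/k_0$ for large $n$. Lemma 1 then finishes the proof.

**Step 1: Two easy cases.** Each of $\tilde t_i-t_i$ and $\hat t_i-t_i$ is a sum of at most $\sigma^{-2}$ independent centered terms, each with range $\sigma^2$. By Hoeffding's inequality, $\max_i|\tilde t_i-t_i|\le R$ with probability at least $1-2/n$. Condition on a first batch with this property.

The scores $t_i$ in each group $G$ then lie in an interval $I_G$ of length $3R$. Since $k\le n^{1-\gamma}$, we also have
$$|L|\le w\lceil1/R\rceil\le Cn^{1-\gamma/4}.$$

If $\kappa^2n\|t-t'\|^2\ge E/100$, the term $\Pi$ gives (9) by (1). If the rows in $L$ contribute at least $E/4$ to $\|\Delta\|_F^2$, the term $W_L$ contributes at least $cn^{-1/2+\gamma/8}E$, which again gives (9). Assume from now on that neither case occurs.

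**Step 2: Approximation by low frequencies.** Let $a$ be the minimum of $F'$ in the definition of $\mathcal U$ for the first population. If $u_i\ge u_j$, then for every $l$,
$$a(u_i-u_j)\le P_{il}-P_{jl}\le\kappa a(u_i-u_j).$$
Averaging the left inequality over $l$ shows that $|P_{il}-P_{jl}|\le\kappa|t_i-t_j|$. The same argument applies to $Q$. So there are $\kappa$-Lipschitz functions $f_l,g_l$ on $\mathbb R$ with $P_{il}=f_l(t_i)$ and $Q_{il}=g_l(t_i')$.

Extend the restriction of $f_l-g_l$ to $I_G$, by reflection, to a $2\kappa$-Lipschitz function of period $6R$. Jackson's theorem states that an $M$-Lipschitz function of period $T$ is uniformly within $CMT/J$ of a trigonometric polynomial of degree $J$ and the same period. It gives real functions
$$\psi_{Gl}(x)=\sum_{|r|\le J}c_{Glr}\,e^{\mathrm i\omega_rx}$$
with uniform error at most $e_0=C\kappa R/J=O(\sigma/\sqrt\ell)$. Choose $C_1$ so that $ne_0\le\sqrt E/10$.

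Let $\Delta^\circ$ be $\Delta$ with the rows in $L$ deleted, and let $\Psi_{il}=\psi_{Gl}(t_i)$ for $i\in G$. Then $|\Delta_{il}-\Psi_{il}|\le\kappa|t_i-t_i'|+e_0$, so $\|\Delta^\circ-\Psi\|_F\le\sqrt E/5$. It follows that
$$\langle\Delta^\circ,\Psi\rangle\ge\tfrac34E-\tfrac15E\ge\tfrac12E,\qquad\|\Psi\|_F\le2\sqrt E. \tag{10}$$

The oscillation of $\psi_{Gl}$ is $O(R)$, so $\sup|\psi_{Gl}|^2\le2\Psi_{il}^2+CR^2$ for every $i\in G$. Average this over $i\in G$ and sum over $G$ and $l$. Parseval's identity and (8) give
$$\Gamma:=\sum_{G,l,r}|c_{Glr}|^2\le\frac{2\|\Psi\|_F^2+Cn^2R^2}w\le\frac{C\ell^2E}w. \tag{11}$$

**Step 3: The effect of noisy scores.** The variance of $\hat t_i$ is
$$\nu_i=\frac{\sigma^2}n\Big(\sum_lP_{il}(1-P_{il})-\frac14\Big)\le\frac{\sigma^2}4 .$$
Let $\nu_G$ be its value at some member of $G$. The Lipschitz property gives $|\nu_i-\nu_G|\le3\kappa R\sigma^2$ for all $i\in G$.

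For $|r|\le J$ we have $|\omega_r|\le\frac\pi6\sqrt{\gamma\ell}/\sigma$, so $|\omega_r|\sigma^2=o(1)$. Expand the logarithm of the characteristic function of each summand of $\hat t_i-t_i$ to second order. The remainders sum to $O(\sigma^{-2}|\omega_r\sigma^2|^3)=O(\sigma\ell^{3/2})$. Replacing $\nu_i$ by $\nu_G$ incurs an error of the same order. Therefore
$$e^{\omega_r^2\nu_G/2}\,\mathbb Ee^{\mathrm i\omega_r\hat t_i}=e^{\mathrm i\omega_rt_i}+O(\sigma\ell^{3/2}). \tag{12}$$
The correction factor satisfies
$$e^{\omega_r^2\nu_G/2}\le e^{\pi^2\gamma\ell/288}\le\Lambda:=n^{\gamma/25}.$$

**Step 4: Deconvolution.** For $i\in G$, define
$$U_i=\sum_{l,r}\Delta_{il}\,c_{Glr}\,e^{\omega_r^2\nu_G/2}\,e^{\mathrm i\omega_r\hat t_i},\qquad U=\sum_{i\notin L}U_i .$$
By (11), (12) and the Cauchy–Schwarz inequality,
$$|\mathbb EU-\langle\Delta^\circ,\Psi\rangle|\le C\sigma\ell^{3/2}\sqrt{(2J+1)E}\,\sqrt{w\Gamma}\le C\sigma\ell^3E=o(E).$$

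The variable $U_i$ depends only on the comparisons in batch 2 that involve item $i$. Take the Hoeffding decomposition with respect to these independent comparisons. A component indexed by a nonempty set of comparisons can be nonzero for at most two of the $U_i$. By orthogonality of the components, $\operatorname{Var}U\le2\sum_i\operatorname{Var}U_i$.

Cauchy–Schwarz also gives $|U_i|^2\le\Lambda^2(2J+1)\Gamma\sum_l\Delta_{il}^2$. Hence
$$\operatorname{Var}U\le2\Lambda^2(2J+1)\Gamma E\le C\Lambda^2\ell^3E^2/w=o(E^2).$$
By (10) and Chebyshev's inequality, $|U|\ge E/3$ with probability $1-o(1)$.

**Step 5: Conclusion.** Applying Cauchy–Schwarz over $(G,l,r)$,
$$|U|^2\le\Lambda^2\Gamma\sum_{G,l,r}\Big|\sum_{i\in G}\Delta_{il}e^{\mathrm i\omega_r\hat t_i}\Big|^2=\Lambda^2\Gamma\,(2J+1)\sqrt{nw}\;\operatorname{tr}(\Delta^\top W_G\Delta).$$
With Step 4 and (11), this yields
$$\operatorname{tr}(\Delta^\top W_G\Delta)\ge\frac{c\sqrt w}{\Lambda^2\ell^3\sqrt n}\,E\ge\frac{c\,n^{\gamma/8-2\gamma/25}}{\ell^3\sqrt n}\,E .$$
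Since $\frac18-\frac2{25}>\frac1{25}$, inequality (9) holds for large $n$. ∎

### C.3 Concluding the Proof of Theorem 2

**Part (a).** Use Algorithm 1 with $k_0=\lfloor k/2\rfloor$, $W=\Pi$ and $V=\sqrt n/k_0$. By Lemma 1, (2) and Proposition 2, it succeeds when $\varepsilon^2n^2\ge200\kappa^2\sqrt n/k_0$. This is the upper bound.

For the lower bound, give the first population zero utilities. Give the second zero utilities under $H_0$, and utilities $\eta s$ under $H_1$, where $s$ is a uniform sign vector. Choose $\eta$ so that $\beta=F(2\eta)-\frac12$ satisfies $\beta^2=1/(kn^{3/2})$. For large $n$ we have $\eta\le B$.

Under $H_1$, $Q_{ij}-\frac12=\beta(s_i-s_j)/2$. Lemma 2(ii) gives $\|\Delta\|_F\ge\beta n/2$ with probability $1-o(1)$. Moreover,
$$1+\chi^2=\mathbb E\prod_{i<j}\big(1+\beta^2(s_i-s_j)(s_i'-s_j')\big)^k\le\mathbb E\exp\big(k\beta^2n\langle s-\Pi s,s'\rangle\big)\le e^{k^2\beta^4n^3/2}=e^{1/2}.$$
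By (3), $\mathrm{TV}<1/2$.

**Part (c).** The lower bound for general $k$ follows from (b), because $\mathcal U\subset\mathcal S$. For the upper bound, take $k_0=\lfloor k/2\rfloor$, $W=I$ and $V=n/k_0$. The test succeeds when $\varepsilon^2n^2\ge100n/k_0$.

Finally, let $k\ge n$. Take $P_{ij}=\frac12+\frac{j-i}{4n}$ and $\eta^2=1/(64kn)$. Under $H_1$, obtain $Q$ by adding independent uniform perturbations $\pm\eta$ above the diagonal and their negatives below it. Consecutive rows of $P$ differ by $1/(4n)\ge2\eta$ in every entry, so $Q\in\mathcal S$. Also $\|\Delta\|_F\ge\eta n/2$.

Since $P_{ij}(1-P_{ij})\ge1/6$,
$$1+\chi^2\le\cosh(6k\eta^2)^{n^2/2}\le e^{9k^2\eta^4n^2}<2 .$$
Hence $\varepsilon^*(\mathcal S)^2\ge1/(256kn)$. ∎

## D Proof of Proposition 1

**Arbitrary populations.** Let $X'$ be an independent copy of $X$, with subset $S'$, and let $M=|S\cap S'|$. Then $|\langle X,X'\rangle|\le M(M-1)/4$.

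Write $(x)_r$ for the falling factorial. We have $\mathbb E(M)_r=(m)_r^2/(n)_r\le\lambda^r$ and $(M)_2^2=(M)_4+4(M)_3+2(M)_2$. The covariance is dominated by the second-moment matrix, so
$$\|\operatorname{Cov}(X)\|_F^2\le\mathbb E\langle X,X'\rangle^2\le\tfrac1{16}(\lambda^4+4\lambda^3+2\lambda^2)\le\tfrac1{16}(\lambda^2+2\lambda)^2 .$$

**RUMs.** Consider two off-diagonal entries $X_{ij}$ and $X_{i'j'}$ that involve $r$ distinct items in total. All $r$ items belong to $S$ with probability $p_r=(m)_r/(n)_r\le(m/n)^r$. For $r\in\{2,3\}$, this gives
$$|\operatorname{Cov}(X_{ij},X_{i'j'})|\le\tfrac14(p_r+p^2)\le(m/n)^r. \tag{13}$$

For $r=4$, the two comparisons depend on disjoint utilities and are independent. The covariance is then $(p_4-p^2)(P_{ij}-\frac12)(P_{i'j'}-\frac12)$. We have
$$0\le p-\frac{p_4}p\le\frac{m(m-1)-(m-2)(m-3)}{n(n-1)}\le\frac{8m}{n^2},$$
and therefore
$$|\operatorname{Cov}(X_{ij},X_{i'j'})|\le2m^3/n^4. \tag{14}$$

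There are $O(n^r)$ index quadruples with $r$ distinct items. Summing the squares of (13) and (14) gives
$$\|\operatorname{Cov}(X)\|_F^2\le C(\lambda^2+\lambda^3+\lambda^3/n).$$

**Scores.** Let $b=X\mathbf 1$. Since $|b_i|\le\frac m2\mathbf 1\{i\in S\}$, we have $\operatorname{Var}b_i\le m^3/(4n)$.

For $i\ne i'$, the sum $\operatorname{Cov}(b_i,b_{i'})=\sum_{j,j'}\operatorname{Cov}(X_{ij},X_{i'j'})$ has one term with $r=2$, at most $3n$ terms with $r=3$, and at most $n^2$ terms with $r=4$. By (13) and (14), its absolute value is at most $6m^3/n^2$. Thus $\|\operatorname{Cov}(b)\|_F^2\le Cm^6/n$.

The matrix $\Pi X=-\mathbf 1b^\top/n$ is an isometric image of $b/\sqrt n$. Hence
$$\|\operatorname{Cov}(\Pi X)\|_F\le Cm^3/n^{3/2}=C\lambda^{3/2}.\qquad∎$$

## E Proof of Proposition 2

Let $u,u'$ be the two utility vectors, and let $x=(I-\Pi)(u-u')$. Put $a=\min_{[-2B,2B]}F'$. By the mean value theorem, $\Delta_{ij}=c_{ij}(x_i-x_j)$ with $a\le c_{ij}\le\kappa a$.

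Since $x$ is centered, $\sum_{i,j}(x_i-x_j)^2=2n\|x\|^2$. Antisymmetry of $\Delta$ gives
$$\langle x,t-t'\rangle=\frac1{2n}\sum_{i,j}c_{ij}(x_i-x_j)^2\ge a\|x\|^2,$$
so $\|t-t'\|\ge a\|x\|$. Using (1), we conclude that
$$\|\Delta\|_F^2\le2n\kappa^2a^2\|x\|^2\le2\kappa^2n\|t-t'\|^2=2\kappa^2\|\Pi\Delta\|_F^2 .\qquad∎$$
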